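# Lower bounds for hierarchical clustering with separation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Zuylen, Hegde, Jain and Williamson gave an $(M+2)$-approximation algorithm for $M$-level hierarchical clustering in which pairs of points may be required to be together or apart. Constant factors are known if the constraints are dropped, or if there is only one level. We give evidence that no constant factor is possible when $M$ is part of the input, even if the constraints only require pairs to be apart.

Specifically, unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}(2^{m^\varepsilon})$, there is a constant $c>0$ such that no polynomial-time algorithm achieves a factor of $(\log\log n)^c$ on $n$ points. We also prove, with no complexity assumption, that the linear program used by van Zuylen et al. has integrality gap $\Omega(\log\log n/\log\log\log n)$ with such constraints. Both bounds hold for the minimum increment problem, which asks for the ultrametric closest in $\ell_1$ to a given matrix among those that dominate it.

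## 1 Introduction

We study how hard constraints affect the problem of fitting a hierarchy to pairwise data. The input proposes, for each pair of objects, a level at which the two should merge. The output is a nested sequence of $M$ clusterings, and each pair pays the difference between its proposed and actual merge levels. Equivalently, we fit an ultrametric to a matrix in the $\ell_1$ norm.

Constraints are lower and upper bounds on the merge levels. Lower bounds, which we also call separation constraints, arise in phylogeny because observed differences tend to underestimate evolutionary distance. When the data themselves are the lower bounds, we obtain the *minimum increment* problem, going back to Farach, Kannan and Warnow [11]; see also [13].

Van Zuylen, Hegde, Jain and Williamson [14] gave a deterministic $(M+2)$-approximation algorithm for the constrained problem by pivoting on the solution of a linear program. This matched the factor of Ailon and Charikar [2] for the unconstrained problem, so the constraints appeared to cost nothing. The unconstrained problem has since been approximated within a constant by Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [9], and within a factor below 26 by An, Kao, Lee and Lee [3]. For the constrained problem with one level, Azizeddin, Kipouridis and Varma [4] obtained a factor below $16/7$; see also [6]. They note that the approximability of the constrained hierarchical problem is unresolved. The strongest inapproximability bound that we know of in the literature comes from the one-level case, and is $2-\varepsilon$ under the Unique Games Conjecture [1, 4, 5].

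We show that the factor $M+2$ cannot be replaced by a constant unless NP has randomized subexponential-time algorithms. Under that assumption we rule out a factor of $(\log\log n)^c$ for some $c>0$ (Theorem 5.2). We also show unconditionally that the linear program of [14] has gap $\Omega(\log\log n/\log\log\log n)$ (Theorem 4.1). Our instances have no upper bound constraints, and both results carry over to minimum increment. Table 1 compares these results with earlier ones.

| | A known factor | Earlier hardness | Hardness here | LP gap here |
|---|---|---|---|---|
| One level, constrained | $<16/7$ [4] | $2-\varepsilon$ | | |
| $M$ levels, unconstrained | $<26$ [3] | APX-hard | | |
| $M$ levels, lower bounds only | $M+2$ [14] | $2-\varepsilon$ | $(\log\log n)^c$ | $\Omega\left(\frac{\log\log n}{\log\log\log n}\right)$ |

Table 1: The entries $2-\varepsilon$ hold under the Unique Games Conjecture. Our hardness result assumes $\mathrm{NP}\not\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}(2^{m^\varepsilon})$. In our instances $M$ grows with $n$, and $M<n$.

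Both results come from one construction, in which the input is already a tree. To obey the constraints, a solution has to detach some subtrees from the main cluster of an ancestor. This also detaches them from every intermediate cluster that lies in that main cluster. We arrange that the need for a detachment is revealed gradually along a path from the root, at many different scales. Acting early affects too many points, and acting late affects too many levels. A fractional solution avoids both costs by detaching a little at each scale.

In related work, the problem with arbitrary pair weights contains multicut [10], and so has no constant factor under the Unique Games Conjecture [7]. In our problem every pair has weight one. Our reduction starts from Khot's quasi-random PCP [12], which is the only external hardness result we use, and amplifies its gap by a version of the standard product technique. Recursively nested intervals were used by Chuzhoy and Naor [8] to prove doubly logarithmic hardness for scheduling. The idea of following the dominant part of each input cluster is in the spirit of [9]. We do not estimate the exponent $c$, and we do not prove a matching upper bound.

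## 2 Hierarchical Clustering with Lower Bounds

An instance consists of a set $V$ of $n$ points, an integer $M$, and symmetric matrices $D$ and $L$ with entries in $\{0,\dots,M\}$. A solution has a clustering of $V$ at each level $1,\dots,M$, each refining the next. Let $\lambda_{uv}$ be the number of levels at which $u$ and $v$ are separated. The solution is feasible if $\lambda\ge L$, and its cost is $\sum_{u\ne v}|\lambda_{uv}-D_{uv}|$, summed over ordered pairs. This is the problem of [14, Section 6] with every upper bound equal to $M$.

Let $x^\ell_{uv}=x^\ell_{vu}$ indicate that $u$ and $v$ are separated at level $\ell$. The relaxation used in [14] becomes

$$
\begin{array}{lll}
 & \min\ \displaystyle\sum_{u\neq v}\Big(\sum_{\ell\le D_{uv}}(1-x^\ell_{uv})+\sum_{\ell>D_{uv}}x^\ell_{uv}\Big) & \\
(LP) & \text{s.t. } x^\ell_{uw}\le x^\ell_{uv}+x^\ell_{vw} & \text{for distinct } u,v,w \text{ and all } \ell\\
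 & \phantom{\text{s.t. }} x^\ell_{uv}\le x^{\ell-1}_{uv} & \text{for } \ell\ge2\\
 & \phantom{\text{s.t. }} x^\ell_{uv}=1 & \text{for } \ell\le L_{uv}\\
 & \phantom{\text{s.t. }} 0\le x^\ell_{uv}\le1. &
\end{array}
$$

Our instances will satisfy $L\ge D$. Replacing $D$ by $L$ then gives a minimum increment instance with the same feasible solutions. The replacement subtracts the same nonnegative constant $\sum_{u\ne v}(L_{uv}-D_{uv})$ from every integral and fractional cost. Hence the integrality gap does not decrease, and an $\alpha$-approximate solution of the new instance is also $\alpha$-approximate for the old one. Our lower bounds therefore apply to minimum increment.

Allowing real-valued ultrametrics changes nothing, since rounding distances down preserves feasibility and does not increase the cost.

## 3 A Family of Instances

A *test system* consists of a finite set $A$ of letters, an integer $k\ge1$, and a nonempty indexed family $\mathcal F$ of subsets of $A^k$, called *tests*. A word *fails* a test $F$ if it has a subsequence, not necessarily consecutive, that belongs to $F$.

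Let $0<s\le1$. An *$s$-tree* is a nonempty prefix-closed set of words of length at most $k$ in which every word of length less than $k$ has at least $s|A|$ one-letter extensions. The test system is *$s$-robust* if, for every subfamily containing at least half of the tests, some $s$-tree has all its words of length $k$ in the union of that subfamily.

Given a test system and $s$, we set
$$N=8k,\qquad B=2\lceil(16N/s)^3\rceil,\qquad T=2B^N .$$

A *symbol* consists of a test, $N$ slots numbered $0,\dots,N-1$, and one extra bit. A slot holds a pair $(a,j)\in A\times\{1,\dots,N\}$. It *shows* the letter $a$ if $j=1$, and is blank otherwise. Let $\Sigma$ be the set of symbols, and let $b=|\Sigma|$.

The points are the strings $u=u_0\cdots u_{T-1}$ in $\Sigma^T$. A *node of depth $t$* is the set of all points with a given prefix of length $t$, and $C_t(u)$ is the node of depth $t$ containing $u$. The nodes form a $b$-ary tree. We say that the child $C_{t+1}(u)$ *carries* the test in $u_t$. Two distinct points *split at $t$* if $t$ is the first position at which they differ.

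For $0\le i\le N$, partition $\{0,\dots,B^N-1\}$ into consecutive intervals of length $B^i$, the *windows of scale $i$*. A window of scale $i\ge1$ consists of $B$ *subwindows* of scale $i-1$. For a window $W$, let $W^+$ be the interval of the same length immediately after $W$, and let $r(W)=\max W^+\le T-1$.

For a point $u$, a window $W$ of scale $i<N$ shows whatever slot $i$ of $u_{r(W)}$ shows. The *word of $u$ at $t$* lists the letters shown by the windows containing $t$, in order of increasing scale, with blanks omitted. The instance is defined in Figure 1.

> **Build-Instance**$(A,k,\mathcal F,s)$
>
> 1. Let $V=\Sigma^T$.
> 2. Let $h_t=\sum_{j=t}^{T-1}b^j$ for $0\le t\le T$, and let $M=h_0$.
> 3. For each pair $u,v$ that splits at $t$:
>    - Set $D_{uv}=h_{t+1}$.
>    - Call the pair a *conflict* if the word of $v$ at $t$ fails the test in $u_t$, or the same holds with $u$ and $v$ exchanged.
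>    - Set $L_{uv}=h_t$ for a conflict, and $L_{uv}=D_{uv}$ otherwise.
> 4. Return $(V,M,D,L)$.

Figure 1: The instance associated with a test system.

Note that $M<n=b^T$. We call the $b^t$ levels $h_{t+1}+1,\dots,h_t$ *band $t$*. In band $t$, the matrix $D$ asks for the clustering into nodes of depth $t$.

The *normalized cost* of a solution is its cost divided by $n^2T$. For a node $C$ of depth $t<T$, let $\operatorname{sep}(C)$ be the probability that two independent uniform points of $C$ are separated at level $h_t$. The nodes of depth $t$ contain $n^2/b^t$ ordered pairs in total. A pair in one of them that is separated at level $h_t$ pays for all $b^t$ levels of band $t$. Thus, for uniform $u\in V$ and $t\in\{0,\dots,T-1\}$,

$$\text{normalized cost}\ \ge\ \mathbb E_{u,t}\,\operatorname{sep}(C_t(u)).\tag{3.1}$$

Equality holds if $\lambda\ge D$ and the clustering is constant on each band.

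We first describe how cheap solutions are formed. A *cut rule* assigns to each point $u$ a set of intervals $[a,r]\subseteq\{0,\dots,T-1\}$, called its *cuts*. Whether $[a,r]$ is a cut of $u$ may depend only on $u_0,\dots,u_r$.

**LEMMA 3.1.** *Every cut rule gives a hierarchical clustering with $\lambda\ge D$ and normalized cost at most $2\Pr_{u,t}[t\text{ lies in a cut of }u]$. If $u,v$ split at $t$ and $t$ lies in a cut of either point, then $\lambda_{uv}\ge h_t$.*

*Proof.* Let $\rho_t(u)=t$ if no cut of $u$ contains $t$. Otherwise let $\rho_t(u)$ be one more than the largest right endpoint of such a cut. Throughout band $t$, label $u$ by its prefix of length $\rho_t(u)$, and cluster points with equal labels together.

To see that the clusterings are nested, suppose that $u$ and $v$ have the same label, of length $\rho\ge t+1$, in band $t+1$. A cut containing $t$ either ends at $t$ or contains $t+1$. So every such cut of $u$ or $v$ ends before position $\rho$, and is determined by their common prefix. It follows that $\rho_t(u)=\rho_t(v)\le\rho$, and the labels in band $t$ agree.

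Labels in band $t$ have length at least $t$, which gives $\lambda\ge D$. Two points of a node of depth $t$ are together in band $t$ if neither has a cut containing $t$, so the cost bound follows from the equality case of (3.1). Finally, if $t$ lies in a cut of $u$, then the label of $u$ includes $u_t$. This separates $u$ from every point that splits from it at $t$. ■

The main step is the following lower bound.

**THEOREM 3.1.** *If the test system is $s$-robust, then every feasible solution of the instance in Figure 1 has normalized cost at least $s/256$.*

*Proof.* Fix a feasible solution. Call a node $C$ of depth $t<T$ *cohesive* if more than three quarters of its points lie in one cluster at level $h_t$. These points form the *core* of $C$. A single point, viewed as a node of depth $T$, is cohesive and is its own core.

If $C'\subseteq C$ are cohesive nodes, then the core of $C'$ is either contained in the core of $C$ or disjoint from it, because the clusterings are nested. In the second case we say that $C'$ *kills* $C$. A node $C$ is *alive at* a node $C''\subseteq C$ if $C$ is cohesive and no node on the path from $C$ to $C''$, including $C''$, kills it. For a point $u$, a depth $t$ is *dead* if $C_t(u)$ is not alive at $u$.

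We use three claims, whose proofs are given at the end.

**CLAIM 3.1.** *(a) Let $t\le r<T$. If $C_t(u)$ is alive at $C_r(u)$ but $t$ is dead for $u$, then all of $t,\dots,r$ are dead for $u$.*

*(b) $\Pr_{u,t}[t\text{ is dead for }u]$ is at most four times the normalized cost.*

Let $C$ be a cohesive node of depth less than $T$. Call a test *open at $C$* if at least two children of $C$ that carry it meet the core of $C$. Every test is carried by the same number of children, and this number is at least two because of the extra bit. If a test is not open, then at least half of the points in these children lie outside the core. Therefore more than half of the tests are open. By robustness we may fix an $s$-tree $R_C$ in which every word of length $k$ belongs to a test that is open at $C$.

For a point $u$ and a depth $t<B^N$ with $C=C_t(u)$ cohesive, we build a word in $R_C$ greedily. Start with the empty word, and examine the windows containing $t$ in order of increasing scale. Append a shown letter whenever the result is in $R_C$. Let $g_i(t)$ be the length of the word after the scales less than $i$ have been examined.

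**CLAIM 3.2.** *If $t<B^N$ is not dead for $u$, then $g_N(t)<k$.*

For a point $u$ and a window $W$ of scale $i$, we make the following definitions.

- A *candidate* is a depth $t\in W$ such that $C_t(u)$ is alive at $C_{r(W)}(u)$.
- The *leader* is the candidate that maximizes $g_i(t)$, with ties broken toward smaller $t$. The *rank* of $W$ is this maximum. A window without candidates has no leader and no rank.
- If $i<N$, then $W$ *succeeds* if it shows a letter that is appended to the word of its leader.
- $W$ is *lost* if it has no leader or its leader is dead.

Call $u$ *typical* if the following holds for every window of scale at least one and every $j\in\{0,\dots,k-1\}$: if at least $B/2$ of its subwindows have rank $j$, then at least $sB/(4N)$ of its subwindows of rank $j$ succeed.

**CLAIM 3.3.** *At least half of the points are typical.*

Fix a typical point $u$, and let $q$ be the fraction of $\{0,\dots,B^N-1\}$ covered by lost windows. We first bound $q$ from below.

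Let $W$ be a window of scale at least one that is not lost, and let $j$ be its rank. By Claim 3.2, $j<k$. If a subwindow $W'$ is not lost, then its leader is a candidate for $W$. So the rank of $W'$ is at most $j$, and is at most $j-1$ if $W'$ succeeds. Thus every successful subwindow of rank $j$ is lost. There are now two cases.

1. At least half of the subwindows have rank $j$. Since $u$ is typical, at least an $s/(4N)$ fraction of the subwindows are lost.
2. Fewer than half have rank $j$. Then at least half of the subwindows are lost or have rank less than $j$.

Start at the window of scale $N$, and move repeatedly to a uniformly random subwindow. Stop at a lost window or at scale zero. The walk stops at a lost window with probability exactly $q$, so its expected number of steps is at least $N(1-q)$.

On any walk, at most $k-1$ steps lead to a window of smaller rank that is not lost, and at most one leads to a lost window. The expected number of steps taken in case 2 is therefore at most $2k$. Each step taken in case 1 reaches a lost window with probability at least $s/(4N)$. Hence
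$$q\ \ge\ \frac{s}{4N}\big(N(1-q)-2k\big)=\frac s4\Big(\frac34-q\Big).$$
Since $s\le1$, this gives $q\ge3s/20$.

Next we pass from lost windows to dead depths. If $W$ has no leader, then all of $W$ is dead. If $W$ has a dead leader, then all of $W^+$ is dead by Claim 3.1(a). We cover the lost windows by disjoint intervals, from left to right. Let $a$ be the first depth not yet covered that lies in some lost window $W$. If $a$ is dead, take the interval $\{a\}$. Otherwise $W^+$ is dead, and we take $[a,r(W)]$.

At least half of each chosen interval is dead. So $u$ has at least $qB^N/2\ge3sT/80$ dead depths. By Claims 3.3 and 3.1(b), the normalized cost is at least
$$\frac14\cdot\frac12\cdot\frac{3s}{80}\ \ge\ \frac{s}{256}.$$

*Proof of Claim 3.1.* For (a), let $C=C_t(u)$. Some node $C'$ that contains $u$ and has depth greater than $r$ kills $C$. Let $t\le t'\le r$. If $C_{t'}(u)$ is not cohesive, then $t'$ is dead. Otherwise its core is contained in the core of $C$, because $C$ is alive at $C_r(u)$. Then $C'$ kills $C_{t'}(u)$ as well.

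For (b), by (3.1) it suffices to show that each node $C$ fails to be alive at no more than a $4\operatorname{sep}(C)$ fraction of its points. If $C$ is not cohesive, this holds because $\operatorname{sep}(C)\ge1/4$. Otherwise let $\delta<1/4$ be the fraction of $C$ outside its core. The maximal nodes that kill $C$ are disjoint, and each has more than three quarters of its points outside the core of $C$. Together they contain at most a fraction $4\delta/3\le2\delta(1-\delta)\le\operatorname{sep}(C)$ of $C$.

*Proof of Claim 3.2.* Let $C=C_t(u)$. Since $u$ does not kill $C$, it lies in the core of $C$. If $g_N(t)=k$, then the word of $u$ at $t$ fails a test that is open at $C$. Two children carrying this test meet the core, so one of them contains a core point $v$ and does not contain $u$. The pair $u,v$ splits at $t$ and is a conflict, so $L_{uv}=h_t$. But $u$ and $v$ are together at level $h_t$, which contradicts feasibility.

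*Proof of Claim 3.3.* Choose $u$ uniformly and reveal its symbols in order. A window $W'$ properly contained in $W$ has $r(W')<r(W)$. So the candidates of $W$, their current words, and the leader and rank of $W$ are all determined before $u_{r(W)}$ is revealed. If $W$ has scale less than $N$ and rank less than $k$, then it succeeds with conditional probability at least $s/N$, by the definition of an $s$-tree.

Fix a window and a value $j<k$. Its subwindows show their letters at distinct times. Consider the first $B/2$ subwindows of rank $j$, and add independent trials with success probability $s/N$ if there are fewer. The number of successes stochastically dominates a binomial variable with parameters $B/2$ and $s/N$. By the Chernoff bound, it is less than $sB/(4N)$ with probability at most $e^{-B/Q}$, where $Q=16N/s$.

There are at most $kB^N$ choices of the window and $j$. Since $2Q^3\le B\le3Q^3$ and $N\le Q/16$,
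$$\ln(2kB^N)\le N\big(1+\ln(3Q^3)\big)\le Q^2\le B/Q .$$
A union bound completes the proof. ■

## 4 The Integrality Gap

The simplest test system already gives an unbounded gap.

**THEOREM 4.1.** *For infinitely many $n$ there is an instance with $n$ points, $M<n$ levels and only lower bound constraints on which the integrality gap of $(LP)$ is $\Omega(\log\log n/\log\log\log n)$. The same holds with $L=D$.*

*Proof.* Let $A$ consist of one letter, and let $A^k$ be the only test. This system is $1$-robust. By Theorem 3.1, every feasible solution has normalized cost at least $1/256$.

To build a fractional solution, mark each window of scale less than $N$ independently with probability $1/k$. Let $W\cup W^+$ be a cut of $u$ if $W$ is marked and shows a letter for $u$. For each marking this is a cut rule, because the letter is read from $u_{r(W)}$.

A depth lies in $W\cup W^+$ for at most two windows of each scale. So it lies in a cut with probability at most $2N\cdot\frac1N\cdot\frac1k=\frac2k$. The random clustering of Lemma 3.1 thus has expected normalized cost at most $4/k$.

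Let $p^\ell_{uv}$ be the probability that this clustering separates $u$ and $v$ at level $\ell$, and put
$$x^\ell_{uv}=\min\{1,2p^\ell_{uv}\}.$$
The triangle and nesting inequalities hold for $p$, and hence for $x$. We also have $x^\ell_{uv}=1$ for $\ell\le D_{uv}$.

Suppose that $u,v$ is a conflict that splits at $t$. For one of the two points, at least $k$ windows containing $t$ show a letter. One of these is marked with probability at least $1-(1-1/k)^k\ge1/2$. By Lemma 3.1, $x^\ell_{uv}=1$ for all $\ell\le h_t$.

Hence $x$ is feasible and has normalized cost at most $8/k$, and the gap is at least $k/2048$. Finally, $b=2N^N$ and $n=b^T$, so $\log\log n=\Theta(k\log k)$. The statement for $L=D$ follows from Section 2. ■

## 5 Hardness of Approximation

We now construct test systems that are robust when a given formula is unsatisfiable, and that admit a cheap feasible cut rule when it is satisfiable.

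Hypergraphs may have repeated edges. For a vertex set $S$, let $\mu(S)$ be the fraction of vertices in $S$, and let $\phi(S)$ be the fraction of edges contained in $S$. We use the following form of Khot's quasi-random PCP theorem.

**THEOREM 5.1.** ([12]) *For every $\varepsilon>0$ there are constants $d$ and $0<\beta_0<\beta_1\le1$ and a randomized reduction with the following properties. It maps a SAT instance of size $m$, in time $2^{O(m^\varepsilon)}$, to a hypergraph $H$ with an even number of vertices and edges of size at most $d$. With high probability:*

- *(Yes) If the instance is satisfiable, some $S$ with $\mu(S)=1/2$ has $\phi(S)\ge\beta_1$.*
- *(No) If it is not, every $S$ with $\mu(S)=1/2$ has $\phi(S)\le\beta_0$.*

In [12] the vertices are proof positions, the edges are query sets, $\beta_1=(1-O(1/d))2^{1-d}$, and $\beta_0=2^{-d}+2^{-20d}$.

We need the No case to apply to sets much larger than the set of the Yes case. Theorem 5.1 is stated only for sets of one size, so we first pad the hypergraph to obtain an inequality for all sizes. We then take products.

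**LEMMA 5.1.** *There are an integer $r\ge1$ and constants $\beta,\gamma\in(0,1)$, depending only on $d,\beta_0,\beta_1$, with the following property. Given $H$ and an integer $\tau\ge1$, one can construct in time $|H|^{O(\tau)}$ a hypergraph $H_\tau$ such that, with $\sigma=(2/3)^\tau$:*

- *in the Yes case, some $S$ has $\mu(S)=\sigma$ and $\phi(S)\ge\beta^\tau$;*
- *in the No case, every $S$ has $\phi(S)\le(\gamma\beta)^\tau(\mu(S)/\sigma)^{2r}$.*

*Proof.* Let $\xi=(\beta_1-\beta_0)/(2d)$ and $\gamma=(\beta_0+\beta_1)/(2\beta_1)$. The function $f(y)=4y/(1+y)^2$ is at most $1$, and is strictly decreasing for $y\ge1$. Choose $r$ so that $f(1+\xi)^r\le\gamma\beta_1$, and let $\beta=\beta_12^{-r}$.

Let $X$ be the vertex set of $H$, and add a set $Z$ of $|X|/2$ new vertices. The hypergraph $H_1$ has an edge $e\cup\{v_1,\dots,v_r\}\cup Z$ for every edge $e$ of $H$ and every $(v_1,\dots,v_r)\in X^r$.

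A set that does not contain $Z$ contains no edge. So consider $S=S_0\cup Z$, where $S_0\subseteq X$ has size $y|X|/2$. Then $\mu(S)=(1+y)/3$ and
$$\phi(S)=\phi_H(S_0)\Big(\frac y2\Big)^r=\beta\cdot\frac{\phi_H(S_0)f(y)^r}{\beta_1}\cdot\Big(\frac{\mu(S)}{2/3}\Big)^{2r}.$$
Taking $y=1$ gives the Yes case for $\tau=1$.

In the No case, $\phi_H(S_0)\le\beta_0+d\max\{y-1,0\}$. For $y\le1$ this follows by enlarging $S_0$. For $y>1$, take a random subset of $S_0$ of size $|X|/2$. It omits each vertex of $S_0$ with probability at most $y-1$, and so loses each edge with probability at most $d(y-1)$.

Consequently $\phi_H(S_0)\le\gamma\beta_1$ if $y\le1+\xi$, while $f(y)^r\le\gamma\beta_1$ if $y>1+\xi$. Either way the middle factor in the display is at most $\gamma$. This proves the lemma for $\tau=1$.

The product of two hypergraphs has the product of their vertex sets as its vertex set, and an edge $e\times e'$ for every pair of edges. Let $H_\tau$ be the $\tau$th power of $H_1$. The Yes case follows by taking the power of the set found above.

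For the No case, it suffices to show that if the two factors satisfy $\phi\le a\mu^p$ and $\phi\le a'\mu^p$, where $p=2r$, then the product satisfies $\phi\le aa'\mu^p$. For a set $S$ in the product, write $S_w=\{v:(v,w)\in S\}$. Let $e$ be a uniform edge of the first factor, and let $w_1,\dots,w_p$ be independent uniform vertices of the second. Then

$$
\begin{aligned}
\phi(S)&\le a'\,\mathbb E_e\big[\mu(\{w:e\subseteq S_w\})^p\big]
=a'\,\mathbb E\big[\phi(S_{w_1}\cap\dots\cap S_{w_p})\big]\\
&\le aa'\,\mathbb E\big[\mu(S_{w_1}\cap\dots\cap S_{w_p})^p\big]
\le aa'\,\mathbb E\Big[\prod_{i=1}^p\mu(S_{w_i})\Big]=aa'\mu(S)^p. \qquad\blacksquare
\end{aligned}
$$

**THEOREM 5.2.** *For every $\varepsilon>0$ there is a $c>0$ such that the following holds. If hierarchical clustering with only lower bound constraints and $M<n$ levels has a polynomial-time, possibly randomized, $(\log\log n)^c$-approximation algorithm, then SAT is in $\mathrm{BPTIME}(2^{O(m^\varepsilon)})$. The same holds with $L=D$.*

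*In particular, unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}(2^{m^\varepsilon})$, there is a $c>0$ for which no such algorithm exists.*

*Proof.* We may assume $\varepsilon<1$. Apply Theorem 5.1 with $\varepsilon/2$, and then Lemma 5.1 with a large $\tau$ to be chosen below. Set
$$k=\lceil\tau\beta^{-\tau}\rceil,\qquad G=\lfloor\gamma^{-\tau/(4r)}\rfloor,\qquad s=G\sigma .$$
We may increase $\gamma$ toward $1$ in Lemma 5.1, so we may assume that $s\le1$.

Let $A$ be the vertex set of $H_\tau$. Take one test $e_1\times\dots\times e_k$ for each sequence of $k$ edges of $H_\tau$, and build the instance of Figure 1. We will show that its optimal normalized cost is at most $6\sigma$ in the Yes case and at least $G\sigma/256$ in the No case.

In the Yes case, let $S$ be the set given by Lemma 5.1. We give a point $u$ two kinds of cuts:

- $[t,t]$, if none of the $k$ edges of the test in $u_t$ is contained in $S$;
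- $W\cup W^+$, if $W$ shows a letter of $S$.

For a random point, a given depth lies in a cut of the first kind with probability at most $(1-\beta^\tau)^k\le e^{-\tau}\le\sigma$. It lies in a cut of the second kind with probability at most $2N\cdot\sigma/N=2\sigma$. The clustering of Lemma 3.1 therefore has normalized cost at most $6\sigma$.

To check feasibility, suppose that $u,v$ split at $t$, and that the word of $v$ at $t$ fails the test $e_1\times\dots\times e_k$ in $u_t$. If no $e_j$ is contained in $S$, then $t$ lies in a cut of $u$. Otherwise the word of $v$ contains a letter of $S$, and $t$ lies in a cut of $v$. In both cases $\lambda_{uv}\ge h_t$, as required.

In the No case, every set $S$ with $\mu(S)\le s$ satisfies
$$k\,\phi(S)\le k\gamma^{\tau/2}\beta^\tau\le2\tau\gamma^{\tau/2}<\tfrac12\tag{5.1}$$
once $\tau$ is large enough. We claim that the test system is $s$-robust. Fix a subfamily containing at least half of the tests, and let $U\subseteq A^k$ be its union. Call a word of length $k$ *good* if it lies in $U$. Call a shorter word good if at least $s|A|$ of its one-letter extensions are good. If the empty word is good, then the words all of whose prefixes are good form the required $s$-tree.

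Suppose that the empty word is not good. Draw independent uniform edges $e_1,\dots,e_k$, and try to maintain a word that is not good by appending a letter of $e_j$ at step $j$. The letters that give good extensions form a set of density less than $s$, and the step fails only if $e_j$ is contained in that set. By (5.1), all $k$ steps succeed with probability greater than $1/2$. So more than half of the tests contain a word outside $U$. None of these tests is in the subfamily, which is a contradiction.

The system is therefore $s$-robust, and Theorem 3.1 gives the lower bound $G\sigma/256$.

It remains to choose $\tau$; logarithms are to base two. The numbers $k$, $N$, $1/s$ and $B$ are all $2^{O(\tau)}$, and $\log b\le2^{O(\tau)}\log|H|$. Hence there is a constant $K$ such that
$$\log n=2B^N\log b\ \le\ 2^{2^{K\tau}}\log|H| .$$
Take $\tau=\lfloor K^{-1}\log(\tfrac\varepsilon2\log m)\rfloor$. Then $\log n=O(m^\varepsilon)$, and the instance can be written down in time $2^{O(m^\varepsilon)}$.

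Since $G=2^{\Omega(\tau)}$, there is a $c>0$ with $G\ge(\log m)^{2c}$ for all large $m$. For large $m$ we also have $\log\log n\le\log m$. In the Yes case, a $(\log\log n)^c$-approximation algorithm thus returns a solution of normalized cost at most
$$6\sigma(\log m)^c<G\sigma/256 .$$
No such solution exists in the No case. This decides SAT with bounded error in time $2^{O(m^\varepsilon)}$. The statement for $L=D$ follows from Section 2. ■
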